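\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\aff}{\textup{\textsf{HardNet-Aff}}}
\newcommand{\cvx}{\textup{\textsf{HardNet-Cvx}}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\nin}{n_\mathrm{in}}
\newcommand{\nout}{n_\mathrm{out}}
\newcommand{\nc}{n_\mathrm{c}}
\DeclareMathOperator{\diag}{diag}

\title{HardNet Revisited:\\ Universal Approximation from One Error Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

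\begin{document}
\maketitle

\begin{abstract}
A neural network can be made to obey input-dependent affine constraints
$b^l(x)\le A(x)y\le b^u(x)$ by passing its output through the closed-form \aff{}
layer $\PP$ of Min and Azizan. Their main theorem says that this layer preserves
universal approximation, both uniformly and in $L^p$. Existing arguments for this
and related layers estimate the error in stages, through a ReLU inequality, a
residual bound, or a Lipschitz theorem. We replace these estimates by an identity.
For a network $g$ and a feasible target $f$, at each input,
\[
\PP(g)-f=(I-A^+DA)(g-f)
\]
for some diagonal matrix $D$ with entries in $[0,1]$. The theorem follows because a
continuous matrix function on a compact set is bounded. The proof uses no lemma,
treats all $p\in[1,\infty]$ together, and gives the optimal error constant.
\end{abstract}

\section{Introduction}

In control, optimization and physical modeling, a learned function is often usable
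only if every one of its outputs is admissible. A direct way to achieve this is to
end the network with a layer that repairs inadmissible outputs. For affine
constraints that vary with the input, \citet{min2024} gave such a layer in closed
form, called \aff{}. They proved that every feasible function that plain networks
can approximate can still be approximated after the repair.

This needs proof because the layer is not a Euclidean projection. It can move an
output away from a feasible target, by a large factor when two constraints are
nearly parallel. The known arguments control this effect by a chain of norm
estimates, which leads us to ask:
\begin{center}
\emph{Can the error after the repair simply be written down?}
\end{center}
It can, and the reason is a fact about the real line. When we walk from a number
toward any point of a closed interval, we enter the interval at its point nearest
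to the start.

\paragraph{Contributions}
\begin{itemize}
\item \textbf{We give a two-step proof} of the universal approximation theorem for
\aff{}, under the original hypotheses (Theorem~\ref{thm:main}). One step is an
identity and the other is compactness. The whole proof is
Appendix~\ref{app:main}, and it relies on no other result stated or cited here.
\item \textbf{We show that the proof loses nothing.} Its constant is optimal, and
the finiteness of this constant is necessary and sufficient for uniform
approximation to be preserved for all bounds and all function classes
(Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Related Work}

\paragraph{The Original Proof}
Put $\kappa:=\sup_x\|A(x)^+\|_2\|A(x)\|_2$. \citet[Appendix~A.3]{min2024} split the
error into three terms. They prove an inequality for $\relu$, apply it to the lower
and the upper bounds, and reach the factor $1+2\kappa$ in the Euclidean norm. They
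then convert to $\ell^p$, separately for $p\le2$ and $p>2$, and conclude once for
the sup-norm and once for $L^p$. We keep their plan of working at a fixed input and
then using compactness. The splitting, the $\relu$ lemma and the norm conversions
all disappear.

\paragraph{Proofs for Related Layers}
The shortest arguments we know of were given for descendants of \aff{}. For
second-order cone constraints, \citet[Section~4]{oh2026} show that their layer
fixes feasible outputs and is Lipschitz, with a condition number as its constant.
They deduce uniform approximation from these two theorems. For iterative layers,
\citet[Section~5]{goertzen2026} start from a bound on the constraint residual near
a feasible target, which in turn bounds the correction steps. They build on
\citet{bae2026}, which we know only through their account. Both arguments carry
over to \aff{}, as Table~\ref{tab:comp} records. Each first establishes an estimate
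for the nonlinear map and then turns it into an error bound. Our proof has no such
intermediate estimate, and its only inequality between norms is the definition of
an operator norm. These arguments are already short, so the saving over them is a
few steps. Other layers with approximation guarantees include those of
\citet{zhao2026}, for arbitrarily many affine constraints, and
\citet{schneider2026}, for a fixed convex set.

\begin{table}[t]
\centering\small
\caption{Routes to an error bound for \aff{}. The two middle rows were written for
other layers. They show what those arguments give when adapted to \aff{} in the
Euclidean norm. Every route uses compactness to make its factor finite.}
\label{tab:comp}
\medskip
\begin{tabular}{l p{6.2cm} l}
\toprule
Argument & Ingredients & Error factor\\
\midrule
\citet{min2024} & triangle inequality; $\relu$ lemma, twice; product of operator
norms; norm conversion & $\nout^{|1/p-1/2|}(1+2\kappa)$\\[2pt]
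\citet{goertzen2026} & residual bound; step bound; triangle inequality
& $1+\kappa$\\[2pt]
\citet{oh2026} & feasible outputs are fixed; Lipschitz theorem for the layer
& $\kappa$\\[2pt]
This paper & identity~\eqref{eq:identity} & $K_p$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Nonlinearities as Diagonal Gains}
Writing a saturation or a dead zone as multiplication by an unknown gain in $[0,1]$
is a classical device in control theory, where it is called a sector condition
\citep{boyd1994,khalil2002}. Diagonal gains are also used to bound Lipschitz
constants of networks \citep{combettes2020}. Moreover, the matrices $I-A^+DA$ with
zero--one diagonal $D$ already occur in \citet[Appendix~C]{min2024}, as Jacobians in
a study of gradients. Our contribution is to apply the device between the network
and its target, where it proves the approximation theorem directly. We have not
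seen it used for this purpose.

\section{Preliminaries}

\subsection{Notation}
For $p\in[1,\infty]$, we write $\|\cdot\|_p$ for the $\ell^p$-norm of a vector and
for the induced norm of a matrix. For a function $h$ from $\X\subset\R^{\nin}$ to
$\R^{\nout}$, we set
\[
\|h\|_\infty:=\sup_{x\in\X}\|h(x)\|_\infty,\qquad
\|h\|_p:=\Big(\int_\X\|h(x)\|_p^p\,dx\Big)^{1/p}\quad(p<\infty).
\]
If an integrand is not measurable, the upper integral is meant. Let
$E_p:=L^p(\X,\R^{\nout})$ for $p<\infty$, and let
$E_\infty:=\mathcal{C}(\X,\R^{\nout})$ be the continuous functions. A class $\F_1$
\emph{universally approximates} a class $\F_2$ in $\|\cdot\|_p$ if
$\inf_{g\in\F_1}\|g-f\|_p=0$ for every $f\in\F_2$. The $i$-th entry of a vector $v$
is $v_i$. Finally, $\D$ is the compact set of $\nc\times\nc$ diagonal matrices with
entries in $[0,1]$.

\subsection{Universal Approximation Without Constraints}
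The following result is needed only to specialize the main theorem to a concrete
architecture.

\begin{theorem}[{\citealp[Theorem~1]{park2021}}]\label{thm:park}
Let $p\in[1,\infty)$ and $w\ge\max\{\nin+1,\nout\}$. Then $\relu$ networks of width
$w$ and arbitrary depth universally approximate $L^p(\R^{\nin},\R^{\nout})$ in
$\|\cdot\|_p$.
\end{theorem}

\section{HardNet: The Error After Enforcement}

We first recall the affine layer, state the theorem and explain the identity behind
it. We then comment briefly on the convex layer.

\subsection{\aff{}: An Identity for Affine Constraints}

Let $A(x)\in\R^{\nc\times\nout}$, $b^l(x)\in[-\infty,\infty)^{\nc}$ and
$b^u(x)\in(-\infty,\infty]^{\nc}$. A function $f$ is \emph{feasible} if
\begin{equation}\label{eq:constraint}
b^l(x)\le A(x)f(x)\le b^u(x)\qquad\text{for all }x\in\X.
\end{equation}
Equalities and one-sided constraints are included, and the bounds may depend on $x$
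in any way.

\begin{assumption}\label{asmp}
At every $x\in\X$, the rows of $A(x)$ are linearly independent and some vector $y$
satisfies $b^l(x)\le A(x)y\le b^u(x)$.
\end{assumption}

Put $A^+:=A^\top(AA^\top)^{-1}$, and let $\relu(s):=\max\{s,0\}$ act entrywise. The
\aff{} layer sends a function $g$ to
\begin{equation}\label{eq:layer}
\PP(g):=g+A^+\big[\relu(b^l-Ag)-\relu(Ag-b^u)\big],
\end{equation}
where all terms are evaluated at the same input. The constant in our proof is
\begin{equation}\label{eq:K}
K_p:=\sup_{x\in\X,\;D\in\D}\big\|I-A(x)^+DA(x)\big\|_p .
\end{equation}
Apart from its last sentence, which is an addition, the following is the main
theorem of \citet[Section~4.1]{min2024}. It is proved in Appendix~\ref{app:main}.

\begin{restatable}{theorem}{MainThm}\label{thm:main}
Let Assumption~\ref{asmp} hold, with $\X$ compact and $A$ continuous. Let
$p\in[1,\infty]$, and let $\F_\mathrm{NN},\F\subset E_p$ be any classes such that
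$\F_\mathrm{NN}$ universally approximates $\F$ in $\|\cdot\|_p$. Then
$\{\PP(g):g\in\F_\mathrm{NN}\}$ universally approximates
$\F_\mathrm{target}:=\{f\in\F:f\text{ is feasible}\}$ in $\|\cdot\|_p$. In fact,
$K_p<\infty$, and $\|\PP(g)-f\|_p\le K_p\|g-f\|_p$ for every $g$ and every
feasible $f$.
\end{restatable}

The idea is that the bracket in \eqref{eq:layer} moves each constraint value of $g$
part of the way toward the corresponding value of $f$, whichever feasible $f$ we
have in mind. Collecting these fractions in a diagonal matrix gives
\begin{equation}\label{eq:identity}
\PP(g)(x)-f(x)=\big(I-A(x)^+DA(x)\big)\big(g(x)-f(x)\big)
\qquad\text{for some }D\in\D.
\end{equation}
The bounds and the nonlinearity now enter only through $D$, which ranges over a
fixed cube. The matrix $D$ depends on $x$, $f$ and $g$, but we need to know nothing
about this dependence, because \eqref{eq:K} takes the supremum over the whole cube.

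A function in $L^p(\X,\R^{\nout})$ can be extended by zero to $\R^{\nin}$, so
Theorem~\ref{thm:park} holds on $\X$ as well. Theorem~\ref{thm:main} then recovers
the width bound of \citet{min2024}.

\begin{corollary}
Let Assumption~\ref{asmp} hold, with $\X$ compact and $A$ continuous. If $p<\infty$
and $w\ge\max\{\nin+1,\nout\}$, then $\relu$ networks of width $w$ followed by
\eqref{eq:layer} universally approximate the feasible functions in
$L^p(\X,\R^{\nout})$.
\end{corollary}

Since \eqref{eq:identity} is an equality, the constant it produces is exact. The
next statement makes this precise and is proved in Appendix~\ref{app:sharp}. In it,
``all bounds'' means all $b^l,b^u$ allowed by Assumption~\ref{asmp}.

\begin{restatable}[Optimality]{proposition}{SharpProp}\label{prop:sharp}
Let $\X$ be nonempty, and let $A(x)$ have independent rows for every $x\in\X$.
\begin{enumerate}
\item[(i)] Suppose that $\X$ is compact and $A$ is continuous. If $p<\infty$, suppose
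also that $\X$ is the closure of its interior. Then $K_p$ is the least $K\ge0$ such
that $\|\PP(g)-f\|_p\le K\|g-f\|_p$ for all bounds and all $f,g\in E_p$ with $f$
feasible.
\item[(ii)] Let $p=\infty$, and assume neither compactness nor continuity. The
universal approximation conclusion of Theorem~\ref{thm:main} holds for all bounds
and all classes as in that theorem if and only if $K_\infty<\infty$.
\end{enumerate}
\end{restatable}

\subsection{\cvx{}: Nearest Points}

\citet[Section~4.2]{min2024} also consider the layer \cvx{}, which returns the
nearest point of a convex set $C(x)$. They prove its approximation theorem with a
supporting hyperplane. For completeness, we note that a standard observation on
nearest points suffices, and that it does not use convexity. We claim no novelty
for it. The proof is in Appendix~\ref{app:cvx}.

\begin{restatable}{proposition}{CvxProp}\label{prop:cvx}
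Let $C(x)\subset\R^{\nout}$ for $x\in\X$. Suppose that, for each
$g\in\F_\mathrm{NN}$ and $x\in\X$, $\mathcal{Q}(g)(x)$ is a point of $C(x)$ nearest
to $g(x)$ in the Euclidean norm. If $\F_\mathrm{NN}$ universally approximates $\F$
in $\|\cdot\|_p$, then $\{\mathcal{Q}(g):g\in\F_\mathrm{NN}\}$ universally
approximates $\{f\in\F:f(x)\in C(x)\text{ for all }x\}$ in $\|\cdot\|_p$.
\end{restatable}

Together with Theorem~\ref{thm:park}, this gives their theorem for \cvx{}.

\section{Examples}

Two small examples show what $K_p$ measures. In both, $0<\delta<1$.

\subsection{Badly Scaled Constraints}
Let $A=\diag(1,\delta)$. Then $\kappa=1/\delta$, so the first three factors in
Table~\ref{tab:comp} diverge as $\delta\to0$. However, $I-A^+DA=I-D$, so $K_p=1$ for
every $p$. Here the layer never increases the error.

\subsection{Nearly Parallel Constraints}
On $\X=[\delta,1]$, impose $y_1=0$ and $-1\le y_1+xy_2\le1$, so that
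\[
A(x)=\begin{bmatrix}1&0\\1&x\end{bmatrix},\qquad
A(x)^+=\begin{bmatrix}1&0\\-1/x&1/x\end{bmatrix}.
\]
Take $f\equiv0$ and $g\equiv(\eta,\eta)^\top$ with $0<\eta\le1/2$. The bracket in
\eqref{eq:layer} is $(-\eta,0)^\top$, and hence
$\PP(g)(x)=(0,\,\eta(1+1/x))^\top$. The layer multiplies the uniform error by
$1+1/\delta$. On the noncompact domain $(0,1]$, the same $g$ has infinite uniform
error after the layer, however small $\eta$ is.

\section{Conclusion}

At each input, \aff{} multiplies the approximation error by a matrix from a compact
family that depends only on $A$. This fact proves the universal approximation
theorem of Min and Azizan in all the norms they consider, and it identifies the
best constant. The argument uses that the admissible constraint values form a box.
It would be interesting to find equally explicit best constants for the conic and
iterative layers.

\appendix
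\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\MainThm*

\begin{proof}
\emph{Identity.} Let $f$ be feasible. Fix $x$ and omit it from the notation. The
$i$-th entry of the bracket in \eqref{eq:layer} is the signed step from $s:=(Ag)_i$
to the nearest point of $[b^l_i,b^u_i]$: it is $b^l_i-s$, $0$ or $b^u_i-s$ according
as $s$ is below, in or above this interval. The interval contains $(Af)_i$, so that
nearest point lies between $(Ag)_i$ and $(Af)_i$. The step is therefore
$d_i(Af-Ag)_i$ for some $d_i\in[0,1]$. With $D:=\diag(d_1,\dots,d_{\nc})\in\D$, the
bracket equals $DA(f-g)$, and \eqref{eq:layer} becomes
\[
\PP(g)-f=(I-A^+DA)(g-f).
\]

\emph{Compactness.} Since $A$ and $A^+=A^\top(AA^\top)^{-1}$ are continuous, so is
the map $(x,D)\mapsto I-A(x)^+DA(x)$ on the compact set $\X\times\D$. Hence
$K_p<\infty$. Taking $\ell^p$-norms in the identity, and then the supremum or the
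$L^p$-norm over $x$, gives
\[
\|\PP(g)-f\|_p\le K_p\|g-f\|_p .
\]
For $f\in\F_\mathrm{target}$, the right side has infimum zero over
$g\in\F_\mathrm{NN}$, and so the left side does too.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\SharpProp*

\begin{proof}
For fixed $x$, the norm in \eqref{eq:K} is a convex function of $D$, so it attains
its maximum at a vertex of the cube $\D$. There are finitely many vertices. Hence
there is one $D$, with diagonal entries $d_i\in\{0,1\}$, for which
\[
M(x):=I-A(x)^+DA(x)\qquad\text{satisfies}\qquad\sup_{x\in\X}\|M(x)\|_p=K_p,
\]
whether or not $K_p$ is finite. Set $b^l_i=b^u_i=0$ when $d_i=1$, and set
$b^l_i=-\infty$, $b^u_i=\infty$ when $d_i=0$. Then $f\equiv0$ is feasible and the
bracket in \eqref{eq:layer} equals $-DAg$. Thus $\PP(g)=Mg$ for every $g$.

(i) The constant $K_p$ works by Theorem~\ref{thm:main}. Given $0\le K<K_p$, choose a
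vector $v$ such that
\[
U:=\{x\in\X:\|M(x)v\|_p>K\|v\|_p\}
\]
is nonempty. If $p=\infty$, take $g\equiv v$. If $p<\infty$, note that $U$ is open
in $\X$, so it meets the interior of $\X$ and has positive finite measure. Take
$g=v$ on $U$ and $g=0$ elsewhere. In both cases $\|\PP(g)-f\|_p>K\|g-f\|_p$.

(ii) Appendix~\ref{app:main} uses compactness and continuity only to show that
$K_p$ is finite, so $K_\infty<\infty$ is sufficient. If $K_\infty=\infty$, then some
column $M(x)e_j$ is unbounded on $\X$. The constant functions $g_k\equiv e_j/k$,
$k\ge1$, universally approximate $\F=\{0\}$, but $\|\PP(g_k)\|_\infty=\infty$ for
every $k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cvx}}\label{app:cvx}

\CvxProp*

\begin{proof}
Since $f(x)\in C(x)$, the point $\mathcal{Q}(g)(x)$ is at least as close to $g(x)$
as $f(x)$ is. The triangle inequality gives
$\|\mathcal{Q}(g)(x)-f(x)\|_2\le2\|g(x)-f(x)\|_2$. All norms on $\R^{\nout}$ are
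equivalent, so $\|\mathcal{Q}(g)-f\|_p\le c\,\|g-f\|_p$ with $c$ depending only on
$\nout$ and $p$. Take the infimum over $g\in\F_\mathrm{NN}$.
\end{proof}

\end{document}
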